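# The Price of Approximate Fairness in Strategic Scheduling: Exponents 1, 1/2 and 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted players are assigned to identical machines, and each pays the load of its machine. Lee, Bullinger, Abate and Wooldridge introduced a hierarchy of fairness properties for this setting. We ask how much makespan these properties cost when each comparison between two players may fail by a factor $1+\varepsilon$.

In the worst case over all numbers of players and machines, and with no equilibrium requirement, the hierarchy splits into three classes. The price is $\Theta(\varepsilon^{-1})$ for the properties that entail equality, $\Theta(\varepsilon^{-1/2})$ for weak ordered envy-freeness, and $\Theta(\varepsilon^{-1/3})$ for weak and strong monotonicity. Envy is counted only between different machines. All upper bounds are attained in polynomial time. The cube-root bound is the main result. It rests on arithmetic progressions in subset sums, and the matching instance on divisibility obstructions.

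## 1 Introduction

We consider scheduling on identical machines where every job belongs to a player, whose cost is the total weight on its machine. Lee et al. [11] ask that such an assignment treat the players fairly. *Equality* gives players of the same weight the same cost. *Weak monotonicity* forbids a player to pay more than a heavier one. *Weak ordered envy-freeness* forbids a player to gain by taking the place of a heavier one.

These properties compare loads exactly, so an imperceptible difference counts as a violation. Suppose instead that players overlook relative differences of $\varepsilon$. How efficient can a fair assignment then be? And do the properties still differ, or does a little tolerance make them all alike?

One answer is to use few machines, so that every load is about $1/\varepsilon$ times the largest weight. All loads can then be nearly equal, and every property holds. We show that this is optimal up to a constant for equality. The two weaker properties are polynomially cheaper, and each has its own exponent.

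### 1.1 Related Literature

The model and the exact properties are from [11], which studies their existence and complexity. Its conclusion asks how fair optima compare with unconstrained ones, but it does not consider approximate fairness. Such ratios are known as prices of fairness [1, 3].

The closest quantitative work is by Bilò et al. [2], who bound the makespan lost to approximate envy-freeness. There the *machines* are the agents, so the comparisons do not depend on the order of the weights. Our $\Theta(1/\varepsilon)$ bound is an elementary counterpart of their result for identical machines, and we include it as a baseline. Fairness among machines with payments is studied in [4, 7]. We know of no earlier trade-off between tolerance and makespan for the weight-ordered properties.

We borrow several techniques. Lemma 8 uses the sumset growth method that goes back to Erdős and Heilbronn [6]; much deeper results on progressions in subset sums appear in [5, 14]. Lemma 9 adapts the forest rounding of Lenstra, Shmoys and Tardos [12]. Reserving a flexible structure for a final remainder is the idea of absorption [13]. We also use list scheduling [8] and the Steinitz lemma [9], whose use in scheduling is surveyed in [10].

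### 1.2 Our Contribution

For every conjunction of the fairness properties of [11], with envy counted only between different machines, we answer two questions.

- Guarantee: what multiple of the optimal makespan always suffices for $\varepsilon$-fairness?
- Tightness: is there an instance that needs this multiple, up to a constant?

**Table 1.** Worst-case price of $\varepsilon$-fairness over all $n$ and $m$. Definitions are in Section 2.

| Property | Price | Upper bound | Lower bound |
|---|---|---|---|
| $Eq$, $M$, $OE$, $EF$ | $\Theta(\varepsilon^{-1})$ | Proposition 4 | Proposition 10 |
| $WOE$ | $\Theta(\varepsilon^{-1/2})$ | Theorem 6 | Theorem 11 |
| $WM$, $SM$ | $\Theta(\varepsilon^{-1/3})$ | Theorem 7 | Theorem 12 |

Section 2 sets up the problem. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes. Formal proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

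There are $n$ players with weights $w_1\ge\dots\ge w_n>0$ and $m$ identical resources (machines). All notions are invariant under scaling, so we allow rational weights. We write $w(X)$ for the total weight of a set $X$ of players and $W$ for the total weight of all players. The *spread* of $X$ is its largest weight minus its smallest.

An assignment places player $i$ on resource $a_i$, and resources may stay empty. The load $v_x$ is the total weight on resource $x$, and the cost of player $i$ is $c_i=v_{a_i}$. The makespan is the largest load, and $\mathrm{OPT}$ is its minimum over all assignments. Put
$$\Lambda=\max\{w_1,W/m\}.$$

*List scheduling* places the players, heaviest first, on a currently least loaded resource. The final loads differ by at most the weight of the last player on a most loaded resource. Hence $\Lambda\le\mathrm{OPT}\le2\Lambda$.

### 2.2 Properties and Their Relations

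**Definition.** Let $\varepsilon>0$. An assignment has a property below if the stated inequality holds for all the stated pairs $i,j$.

| Property | Pairs | Inequality |
|---|---|---|
| Equality ($\varepsilon$-$Eq$) | $w_i=w_j$ | $c_i\le(1+\varepsilon)c_j$ |
| Monotonicity ($\varepsilon$-$M$) | $w_i\le w_j$ | $c_i\le(1+\varepsilon)c_j$ |
| Weak monotonicity ($\varepsilon$-$WM$) | $w_i<w_j$ | $c_i\le(1+\varepsilon)c_j$ |
| Strong monotonicity ($\varepsilon$-$SM$) | $w_i<w_j$ | $c_i<(1+\varepsilon)c_j$ |
| Envy-freeness ($\varepsilon$-$EF$) | $a_i\ne a_j$ | $c_i\le(1+\varepsilon)(c_j-w_j+w_i)$ |
| Ordered envy-freeness ($\varepsilon$-$OE$) | $a_i\ne a_j$, $w_i\le w_j$ | $c_i\le(1+\varepsilon)(c_j-w_j+w_i)$ |
| Weak ordered envy-freeness ($\varepsilon$-$WOE$) | $a_i\ne a_j$, $w_i<w_j$ | $c_i\le(1+\varepsilon)(c_j-w_j+w_i)$ |

Here $c_j-w_j+w_i$ is what $i$ would pay in place of $j$. At $\varepsilon=0$ these are the definitions of [11], with one change: we exempt players who share a resource from $EF$, as [11] does for $OE$ and $WOE$. Placing everyone on one resource then satisfies all seven properties for every $\varepsilon>0$.

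The following relations are immediate from the definition.

**Proposition 1.** For a fixed $\varepsilon$, we have $EF\Rightarrow OE\Rightarrow WOE\Rightarrow WM$, $\;OE\Rightarrow M\Leftrightarrow Eq\wedge WM$, and $SM\Rightarrow WM$. Moreover, $\frac\varepsilon2$-$WM$ implies $\varepsilon$-$SM$.

### 2.3 Problem Definition

The *price* of $\varepsilon$-$P$ is the supremum, over all weight vectors and all $m$, of
$$\frac{\text{least makespan of an }\varepsilon\text{-}P\text{ assignment}}{\mathrm{OPT}}.$$
By Proposition 1, the six bounds in Table 1 give the following classification.

**Theorem 2.** Let $P$ be a nonempty conjunction of the seven properties, and let $0<\varepsilon\le1$. The price of $\varepsilon$-$P$ is

1. $\Theta(\varepsilon^{-1})$ if $P$ contains $Eq$, $M$, $OE$ or $EF$;
2. $\Theta(\varepsilon^{-1/2})$ if $P$ contains none of these but contains $WOE$;
3. $\Theta(\varepsilon^{-1/3})$ otherwise.

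Assignments that meet the upper bounds can be computed in polynomial time.

### 2.4 The Staircase

We need a greedy contiguous partition, similar to the sequential algorithm of [11]. Fix an integer $k\ge2$ and put $L_0=k\Lambda$. For $y=1,2,\dots$, *bundle* $y$ is the longest initial run of the remaining players whose weight is at most $L_{y-1}$. Its weight is $L_y$. We call this partition the *staircase*.

**Lemma 3.** The staircase has the following properties.

- (a) $L_0\ge L_1\ge\cdots$. The sizes of the bundles other than the last are non-decreasing and at least $k$.
- (b) For $y\ge0$, every player after bundle $y$ weighs at most $L_y/k$.
- (c) If bundle $y+1$ is not the last, then $L_{y+1}>(1-1/k)L_y$.

Giving each bundle its own resource satisfies $WM$ exactly. The difficulty is that there may be more than $m$ bundles.

## 3 Upper Bounds

### 3.1 Envy-Freeness

For the strongest property, list scheduling on few resources suffices.

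**Proposition 4.** Every instance has an $\varepsilon$-$EF$ assignment of makespan at most $(5+4/\varepsilon)\Lambda$.

### 3.2 Weak Ordered Envy-Freeness

Under $WOE$, loads may fall as the players get lighter. We cut the range of weights into $q$ cells. Players from one cell can be balanced very accurately, and in each cell we lower the load by a constant multiple of the largest weight.

**Lemma 5.** Suppose all weights are at most $B$. Let $q$ be a positive integer and $T\ge qB$. There is a $(2/q^2)$-$WOE$ assignment to at most $\lceil W/T\rceil$ resources with makespan at most $19T$.

Taking $B=\Lambda$, $q=\lceil\sqrt{2/\varepsilon}\,\rceil$ and $T=q\Lambda$ gives the square-root bound.

**Theorem 6.** Every instance has an $\varepsilon$-$WOE$ assignment of makespan at most $19\lceil\sqrt{2/\varepsilon}\,\rceil\Lambda$.

### 3.3 Weak Monotonicity

Under $WM$, very different weights may be mixed freely as long as the loads are nearly equal. This improves the exponent.

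**Theorem 7.** There is an absolute constant $C$ such that, for every sufficiently large even $k$, every instance has a $(C/k^3)$-$WM$ assignment of makespan at most $k\Lambda$.

If the staircase needs too many resources, its loads must fall from some value $L$ to $O(L/k)$ and stay that low for a long time. The players at that point weigh $O(L/k^2)$, and there are many of them. We return to the step of height $L$ and use these light players to balance a whole block of resources.

Used simply as filler, they give accuracy $L/k^2$. To gain the third factor of $k$, we use them to move multiples of one fixed amount $u=O(L/k^2)$ between resources. By the pigeonhole principle, almost all other players can be grouped into packets of at most $k$ players, each weighing within $O(L/k^3)$ of a multiple of $u$. The remainder is absorbed by pairs of similar bundles, which the falling staircase itself supplies.

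The light players may all have different weights. The next lemma provides the common amount $u$.

**Lemma 8.** Let $\nu$ be sufficiently large, and let $g_1,\dots,g_\nu$ be positive integers that are at most $\nu^2$. There are an index $i$, an integer $\ell\ge\nu/32$ and sets $A_0,\dots,A_\ell\subseteq\{1,\dots,\nu\}$ such that
$$\sum_{\rho\in A_j}g_\rho=\sum_{\rho\in A_0}g_\rho+jg_i\qquad(0\le j\le\ell).$$

The following lemma lets us treat players of similar weight as identical. Its error does not grow with the number of rows.

**Lemma 9.** Consider disjoint sets of players, called *rows*, each of spread at most $1$. Each row has as many *slots* as players, and each slot lies on some resource. The nominal weight of a slot is the mean weight of its row. The players of each row can be placed in its slots, one per slot, so that on every resource the actual and nominal totals differ by at most $1$.

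Finally, we quote the two-dimensional Steinitz lemma.

**Steinitz lemma [9].** Finitely many vectors in $[-1,1]^2$ with sum zero can be ordered so that every partial sum lies in $[-2,2]^2$. The order can be found in polynomial time by linear programming.

## 4 Lower Bounds

### 4.1 Equality

**Proposition 10.** The price of $\varepsilon$-$Eq$ is at least $1/(2\varepsilon)$.

The instance consists of a prime number of identical players.

### 4.2 Weak Ordered Envy-Freeness

The two remaining instances have slowly decreasing weights, and they force many of these weights to fill a resource on their own. The number of players on such a resource cannot increase from one weight to the next. Loads therefore fall with the weights, until the lightest players no longer fit.

**Theorem 11.** If $k$ is a positive integer and $\varepsilon\le1/(8k^2)$, the price of $\varepsilon$-$WOE$ is at least $k/2$.

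Both constructions end with the same *padding* step. Let $B$ be the largest weight. Add players of the smallest weight until their total weight exceeds $B$ plus the weight of all other players, and set $m=\lceil W/B\rceil$. Then $\mathrm{OPT}\le2B$, and the lightest players weigh more than $mB/2$ in total. Hence
$$\text{in every assignment, some lightest player has cost above }B/2.\tag{1}$$

### 4.3 Weak Monotonicity

**Theorem 12.** If $k$ is a power of two and $\varepsilon\le(32k)^{-3}$, the price of $\varepsilon$-$WM$ is at least $k/2$.

Here the definition allows different weights to be mixed, so we must prevent mixing by arithmetic. Put $J=8k$.

**Regular weights.** These are the numbers $\lambda g$ with $\lambda\in\{16,32,64,\dots,4J\}$ and $g\in\{J,\dots,2J\}$. List the distinct values as
$$8J^2=x_0>x_1>\dots>x_s=16J.$$
Each $\lambda$ contributes $J$ consecutive gaps of length $\lambda$, and always $x_{i}/x_{i+1}\le1+1/J$.

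**Segments and colours.** For each $\lambda$, put $h=\lambda/4$ and cut its gaps into *segments* of $\ell=\min\{h^2,J\}$ consecutive gaps. Note that $h\mid\ell$ and $\ell\mid J$. Number the regular weights of a segment by positions $0,\dots,\ell$, from heaviest to lightest. Adjacent segments share an endpoint.

Positions congruent to $1$ or $2$ modulo $h$ are *peaks*. They come in adjacent pairs, and a segment has at most $2h$ of them. Colour each segment separately:

- its peaks get distinct colours from $\{h,\dots,3h-1\}$;
- position $\ell$ gets colour $3h$;
- every other position gets its residue modulo $h$, in $\{0,\dots,h-1\}$.

Adjacent positions have different colours, and all colours are below $\lambda$.

**Markers.** Consider a gap from $x_i$ to $x_{i+1}=x_i-\lambda$, whose ends have colours $\chi_i$ and $\chi_{i+1}$ in its segment. Create one player $e_i$, a *marker*, of weight
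$$x_{i+1}+\big((\chi_{i+1}-\chi_i)\bmod\lambda\big).$$
If the gap is the first of its segment, add $\lambda/(32J)$ to this weight. In either case $e_i$ lies strictly between $x_{i+1}$ and $x_i$.

**Multiplicities.** Next create $J^2s+1$ players of each regular weight that is not a peak. Then go through the peaks from heaviest to lightest. For each, create $J^2N+1$ players, where $N$ is the number of players created so far. Finally, apply the padding step.

The three devices rule out three kinds of block with nearly equal loads. Fractional parts rule out blocks that cross into a new segment. Residues modulo $\lambda$ rule out blocks whose ends have different colours. Any other block contains a pair of peaks, and their least common multiple is too large to divide its load.

### 4.4 Credibility

Call an assignment *$\alpha$-credible* if $c_i\le\alpha(v_x+w_i)$ for all players $i$ and resources $x$. For $\alpha=1$ this is the equilibrium condition of [11]. Taking $x$ to be a least loaded resource shows that the makespan is at most $2\alpha\Lambda$. The lower bounds therefore also limit stability.

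**Corollary 13.** If every instance has an $\alpha$-credible $\varepsilon$-$P$ assignment, then $\alpha$ is $\Omega(\varepsilon^{-1})$, $\Omega(\varepsilon^{-1/2})$ or $\Omega(\varepsilon^{-1/3})$ in the three respective cases of Theorem 2.

## 5 Conclusion

A scheduler who accepts a makespan of order $k\cdot\mathrm{OPT}$ can guarantee equality up to a relative error of order $1/k$, weak ordered envy-freeness up to $1/k^2$, and weak monotonicity up to $1/k^3$. None of these orders can be improved. In particular, none of the exact properties can be guaranteed within a constant factor of the optimal makespan.

Several questions remain. Is Corollary 13 tight? Our upper bounds do not settle this, since the assignments may leave resources empty. The instance of Theorem 12 has exponentially many players in $k$: does the exponent $1/3$ persist with polynomially many? Finally, our constant in Theorem 7 is very large, and it would be useful to know whether a simple rule achieves the cube-root bound.

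## References

1. D. Bertsimas, V. Farias, N. Trichakis. The price of fairness. *Operations Research*, 2011.
2. V. Bilò, A. Fanelli, M. Flammini, G. Monaco, L. Moscardelli. The price of envy-freeness in machine scheduling. *MFCS*, 2014; *Theoretical Computer Science*, 2016.
3. I. Caragiannis, C. Kaklamanis, P. Kanellopoulos, M. Kyropoulou. The efficiency of fair division. *Theory of Computing Systems*, 2012.
4. E. Cohen, M. Feldman, A. Fiat, H. Kaplan, S. Olonetsky. Envy-free makespan approximation. arXiv:0909.1072.
5. D. Conlon, J. Fox, H. T. Pham. Homogeneous structures in subset sums and non-averaging sets. arXiv:2311.01416.
6. P. Erdős, H. Heilbronn. On the addition of residue classes mod $p$. *Acta Arithmetica*, 1964.
7. M. Feldman, J. Garg, V. V. Narayan, T. Ponitka. Proportionally fair makespan approximation. arXiv:2412.08572.
8. R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics*, 1969.
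9. V. S. Grinberg, S. V. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 1980.
10. S. V. Sevast'janov. On some geometric methods in scheduling theory: a survey. *Discrete Applied Mathematics*, 1994.
11. W.-C. Lee, M. Bullinger, A. Abate, M. Wooldridge. Fair coordination in strategic scheduling. arXiv:2512.13244.
12. J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 1990.
13. V. Rödl, A. Ruciński, E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing*, 2006.
14. E. Szemerédi, V. Vu. Long arithmetic progressions in sumsets: thresholds and bounds. arXiv:math/0507539.

## A Deferred Proofs

### A.1 The Staircase and the Envy Bounds

**Proof of Lemma 3.** The values $L_y$ are non-increasing by definition. Any $k$ players fit within $L_0$, and if bundle $y$ has $g$ players, any $g$ later players fit within $L_y$. This gives (a).

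For $y=0$, (b) says $w_1\le\Lambda$. If $y\ge1$ and bundle $y$ is not the last, its lightest player weighs at most $L_y/k$, which gives (b).

For (c), the first player after bundle $y+1$ did not fit within $L_y$, and it weighs at most $L_y/k$. ∎

**Proof of Proposition 4.** Let $K=2+2/\varepsilon$, and use list scheduling on
$$M=\max\{1,\min\{m,\lfloor W/(Kw_1)\rfloor\}\}$$
resources. The makespan is at most $W/M+w_1\le(2K+1)\Lambda$. If $M=1$, there are no pairs to compare.

Otherwise the average load is at least $Kw_1$, and the loads differ by at most $w_1$. So $c_j-w_j+w_i\ge(K-2)w_1=2w_1/\varepsilon$, while $c_i$ exceeds $c_j-w_j+w_i$ by at most $2w_1$. ∎

**Proof of Lemma 5.** Cut $(0,B]$ into $q$ cells of width $B/q$. We assign the players heaviest first, in stages. A target $t$ starts at $T+15qB$ and drops by $5B$ after each stage.

Process the cells from heaviest to lightest. If the unassigned players of the current cell weigh at least $t$, run one *group stage*. Then run *single stages* until the cell has no unassigned player.

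A single stage opens one resource. It adds players, continuing into later cells if needed, until the load reaches $t$ or no player remains.

In a group stage, let the cell have $N$ unassigned players, of mean weight $\mu$. Put $g=\lceil t/\mu\rceil\le N$ and open $M=\lfloor N/g\rfloor$ resources. Deal out players round-robin. Stop after $g$ rounds, or earlier if a round ends with average load at least $t+B$.

The final average load lies in $[t,t+2B)$, because the heaviest $gM$ players have mean at least $\mu$ and a round adds at most $B$. By telescoping, the loads differ by at most $B/q$.

The players left in the cell weigh less than $t+B$. Indeed, after $g$ rounds at most $g-1$ lightest players remain, and they weigh at most $(g-1)\mu<t$. After an early stop, we have used weight at least $M(t+B)$ out of $N\mu<(M+1)g\mu<(M+1)(t+B)$.

By induction, each cell takes at most three stages. When we reach it, $t\ge T+15B\ge16B$. Thus $(t-5B)+(t-10B)\ge t+B$, and two single stages clear what a group stage leaves. Without a group stage, one single stage suffices.

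Every stage therefore has $t\ge T+5B$. Its loads lie in $[t-B,t+3B]$, except that the very last resource may be lighter. So the makespan is at most $19T$. All resources but the last have load at least $T$, so at most $\lceil W/T\rceil$ are used.

Now let $w_i<w_j$ and $a_i\ne a_j$. If $i$ was assigned in a later stage than $j$, then $c_i\le c_j-B\le c_j-w_j$. Otherwise both belong to one group stage. Then $c_i$ exceeds $c_j-w_j+w_i$ by at most $2B/q\le2T/q^2$, and $c_j-w_j\ge T$. ∎

### A.2 Progressions and Rounding

**Proof of Lemma 8.** We form disjoint sets of indices in phases. A phase starts with any 16 unused indices. Suppose it currently has $j$ indices, and let $S$ be the set of subset sums of their values. If an unused index $i$ satisfies
$$|(S+g_i)\setminus S|\ge\tfrac8j|S|,$$
add it to the phase. If there is none, close the phase.

Each addition multiplies $|S|$ by at least $1+8/j\ge(1+1/j)^4$. A phase of size $j$ therefore satisfies $(j/16)^4\le|S|\le\nu^3+1$, so $j\le\nu/4$ for large $\nu$. Run phases until at least $\nu/2$ indices are used. At most $3\nu/4$ are then used, so we can fix an unused index $i$.

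Consider a closed phase of size $j$ with subset sums $S$. Split $S$ into maximal progressions of difference $g_i$. Their number is $|(S+g_i)\setminus S|<8|S|/j$. So one of them has more than $j/8$ terms, and hence at least $j/16$ steps. The sum of these progressions, one from each phase, is a progression of subset sums with difference $g_i$ and at least $\nu/32$ steps. ∎

**Proof of Lemma 9.** We maintain a real value for each slot, and a partition of each row into *groups*, each with equally many slots and players. Three invariants hold:

1. On each resource, the values sum to the nominal total.
2. In each group, the values sum to the weight of its players.
3. Any $j$ slots of a group have total value at most the weight of its $j$ heaviest players.

Initially the groups are the rows and the values are the nominal weights. If invariant 3 is tight for a proper nonempty set of $j$ slots, we may split off these slots with the $j$ heaviest players. Both parts satisfy the invariants.

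View the slots as edges of a bipartite multigraph between resources and groups. If it has a cycle, alternately raise and lower the values along the cycle at equal rates. This preserves invariants 1 and 2. Stop as soon as some group can be split, and split it. The number of groups increases each time, so the graph eventually becomes a forest.

Root each tree at a resource and process the resources from the top down. The *error* of a filled slot is its player's weight minus its value. By invariants 2 and 3, each value lies between the extreme weights of its group, so each error lies in $[-1,1]$.

When we reach a resource, only the slot to its parent group, if any, has been filled. Its other slots belong to distinct untouched groups. Fill them one by one, using the lightest player of the group if the resource's total error is currently positive, and the heaviest otherwise. The total error stays in $[-1,1]$. Fill the remaining slots of these groups arbitrarily; they are the parent slots of resources further down. ∎

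### A.3 The Upper Bound for Weak Monotonicity

**Proof of Theorem 7.** Put $\eta=10^6$. Throughout, $k$ is even and larger than a suitable absolute constant. If the staircase has at most $m$ bundles, we are done, so assume it has more.

**Where to leave the staircase.** Let $R_y$ be the total weight after bundle $y$. Choose $x\in\{0,\dots,m-1\}$ to minimize
$$\frac{R_x}{L_x(m-x)}.$$
The minimum is at most $1/k$, as $x=0$ shows. Give each of the first $x$ bundles its own resource. This leaves $D=m-x$ resources.

Renumber the bundles so that $x=0$, and rescale so that $L:=L_0=k^3$. Write $R=R_0$. All remaining players weigh at most $k^2$, and none of the bundles $1,\dots,D$ is the last. The choice of $x$ gives
$$R\le Dk^2,\qquad \frac{R_y}{L_y}\ge\frac{R}{2L}\quad(0\le y\le D/2).\tag{2}$$

By Lemma 3(c), $L_y\ge(1-y/k)L$ for $y\le D$. In particular $R\ge L_1\ge L/2$, so $D\ge k/2$ by (2). It follows that
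$$R\ge L_1+\dots+L_{k/2}\ge kL/4,\qquad D\ge k^2/4.\tag{3}$$

Put $d=\lfloor D/6\rfloor$, so that $d\ge D/7$ and $d\ge k/2$. Then $L_d\le R/d\le7k^2$. By Lemma 3(b), every player after bundle $d$ weighs at most $7k$.

**Claim.** Some initial run of the remaining players, containing bundles $1,\dots,d$, can be assigned to at most $3D/k$ resources whose loads lie in $[L/4,L]$ and differ by at most $61\eta$.

We first deduce the theorem. Assign any players after this run by Lemma 5, with $B=7k$, $T=L/76$ and $q=\lfloor k^2/532\rfloor$. Their loads are at most $L/4$, and among themselves they satisfy $k^{-3}$-$WM$, since $2/q^2\le k^{-3}$. By (2) they need at most $76D/k+1$ resources. As $79D/k+1\le D$, there are enough resources.

The assignment has three consecutive parts: the retained bundles, the run of the Claim, and the rest. Their loads are at least $L$, in $[L/4,L]$, and at most $L/4$, respectively. So it satisfies $(244\eta/k^3)$-$WM$. In the original scale, its makespan is at most $k\Lambda$. It remains to prove the Claim.

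**Case 1: some player in bundles $1,\dots,3d$ weighs at most $2\eta$.**

Use list scheduling for all remaining players on $M=\lceil2R/L\rceil$ resources. By (2) and (3), $M\le3R/L\le3D/k$, and the average load lies in $[L/3,L/2]$.

Let $i$ be the last player on a most loaded resource. When $i$ was placed, every load was already within $w_i$ of the final maximum. So the players after $i$ weigh at most $Mw_i$ in total.

Suppose $w_i>2\eta$. Then $i$ lies in a bundle $y+1\le3d$. By (2), (3) and Lemma 3(b), the players after $i$ weigh at least
$$R_{y+1}\ge R_y-L_y\ge\Big(\frac R{2L}-1\Big)L_y\ge\frac{R}{4L}\,kw_i\ge\frac{k}{12}Mw_i>Mw_i,$$
a contradiction. So the loads differ by at most $2\eta$, and the Claim holds.

**Case 2: all players in bundles $1,\dots,3d$ weigh more than $2\eta$.**

Put $H=L_1+\dots+L_{2d}$ and $M=\lceil2H/L\rceil$. By (2) and (3),
$$M\le 3D/k\le21d/k,\qquad H/M\in[L/3,L/2].$$
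Each of the two ranges of bundles $d+1,\dots,2d$ and $2d+1,\dots,3d$ has at least $kd\ge k^2M/21$ players.

*Step 1: reserve pairs of bundles.* For $j=1,\dots,2\lfloor k/6\rfloor$, put $\tau_j=16k^2-24kj$, and let $X_j$ be the first bundle of weight at most $\tau_j$. Since $L_d<\tau_j<L$, it is among bundles $1,\dots,d$.

Lemma 3(c) gives $w(X_j)>\tau_j-16k$, and hence $w(X_j)-w(X_{j+1})>8k$. By Lemma 3(b) and (c), each player of $X_j$ weighs at most $16k^2/(k-1)\le17k$.

The sets $X_{2j-1}\cup X_{2j}$ follow one another in the weight order, so their spreads sum to at most $17k$. At most $17k/\eta$ of them have spread above $\eta$. Reserve the other pairs and call them $(U_1,V_1),\dots,(U_r,V_r)$, where $U_j$ is the earlier bundle. Then $r\ge k/8$.

By Lemma 3(a), $|U_j|\le|V_j|$. If we swap the players of $U_j$ one at a time with distinct players of $V_j$, its weight ends at or below the original $w(V_j)$. Thus
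$$\text{swaps within pair }j\text{ can lower }w(U_j)\text{ by more than }8k,\text{ in steps of at most }\eta.\tag{4}$$
Each pair weighs at most $32k^2$ in total.

*Step 2: reserve rows.* Put $\nu=\lfloor k^2/50\rfloor$. From bundles $d+1,\dots,2d$, take $2\nu$ disjoint runs of $M$ consecutive players. Their spreads sum to at most $7k\le\nu$. So we can reserve $\nu$ runs of spread at most $1$ as rows. Let $\mu_1,\dots,\mu_\nu\in(2\eta,7k]$ be their mean weights.

Apply Lemma 8 to $g_\rho=\lceil\nu\mu_\rho\rceil\le\nu^2$, and put $u=g_i/\nu$. Then $2\eta<u\le7k$, and for some number $\beta$,
$$\Big|\sum_{\rho\in A_j}\mu_\rho-\beta-ju\Big|\le1\qquad(0\le j\le\ell).\tag{5}$$
Moreover, $h:=\lfloor\ell/2\rfloor\ge k^2/3200-2\ge175k^2/\eta$.

*Step 3: form packets.* A *packet* is a set $X$ of players together with an integer *value* $\mathrm{val}(X)$. Its *error* is $w(X)-u\cdot\mathrm{val}(X)$.

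Put $Q=\lceil u/\eta\rceil\le1.5u/\eta$. Add the unreserved players of bundles $1,\dots,2d$ to a pool, one at a time. Whenever the pool reaches $Q$ players, two of its $Q+1$ prefix sums are within $u/Q\le\eta$ of each other modulo $u$. Remove the players between them, as a packet with error at most $\eta$ in absolute value. Each packet, and the pool at any time, weighs at most $Qk^2$.

Define
$$Z=u\sum_{\text{packets }X}\mathrm{val}(X)+w(\text{pool})+\sum_{j=1}^r w(U_j\cup V_j).$$
After all these players have been added, let $NMu$ be the least multiple of $Mu$ above $Z$.

Continue the process with the players of bundles $2d+1,\dots,3d$, in order, and stop as soon as $Z\ge NMu$. A player of weight $w$ increases $Z$ by at least $w-\eta\ge w/2>\eta$ and by at most $8k$. There are at least $k^2M/21\ge Mu$ such players, so we do stop. At that point
$$Z=NMu+E,\qquad0\le E\le8k.$$
The additional players weigh at most $2(Mu+8k)\le30kM$. Together with bundles $1,\dots,2d$, they form the run of the Claim.

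*Step 4: absorb the pool.* Form the sets
$$G_0=\text{pool}\cup U_1,\qquad G_j=V_j\cup U_{j+1}\ \ (1\le j<r),\qquad G_r=V_r,$$
and put $S_j=w(G_0)+\dots+w(G_{j-1})$.

For $1\le j\le r$, swaps within pair $j$ change $S_j$ and no other prefix sum. By (4) and $u<8k$, we can perform swaps so that
$$\Big|S_j-uN_j-\frac{jE}{r+1}\Big|\le\eta$$
for some integers $N_j$. The left side is zero for $j=0$ with $N_0=0$. It is also zero for $j=r+1$ with $N_{r+1}=NM-\sum_X\mathrm{val}(X)$, where the sum is over the packets of Step 3.

Make each $G_j$ a packet of value $N_{j+1}-N_j$. Its error is at most $2\eta+E/(r+1)\le3\eta$ in absolute value.

All players of the run outside the rows now belong to packets, and the values sum to exactly $NM$. Each packet weighs at most $Qk^2+64k^2\le34k^2u/\eta$. Its value is therefore at most $35k^2/\eta$ in absolute value.

*Step 5: distribute the packets.* Represent each of the $\pi$ packets by the vector
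$$\Big(\frac{\text{value}}{35k^2/\eta},\ \frac{\text{error}}{3\eta}\Big)\in[-1,1]^2.$$
Subtract the mean vector, halve, and order the packets by the Steinitz lemma. For the original vectors, the first $\lfloor z\pi/M\rfloor$ then sum to $z/M$ times the total, up to $4+1=5$ in each coordinate.

Assign the packets so that resources $1,\dots,z$ receive the first $\lfloor z\pi/M\rfloor$ of them, for every $z\le M$. The values on these resources sum to $zN+b_z$, where $b_z$ is an integer,
$$|b_z|\le175k^2/\eta\le h,\qquad b_0=b_M=0.$$
Let $\bar e$ be the total error divided by $M$. The errors on resources $1,\dots,z$ sum to within $15\eta$ of $z\bar e$. So the packets on resource $z$ weigh
$$u(N+b_z-b_{z-1})+\bar e,\quad\text{up to an error of }30\eta.\tag{6}$$

*Step 6: cancel the differences.* For each $z\in\{1,\dots,M\}$ and each row $\rho$, create one slot. Put it on resource $z+1$, taken cyclically, if $\rho\in A_{h+b_z}$, and on resource $z$ otherwise. Every row has $M$ slots. By (5) and $b_0=b_M$, the nominal total on resource $z$ is
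$$\sum_\rho\mu_\rho-u(b_z-b_{z-1}),\quad\text{up to an error of }2.\tag{7}$$

Fill the slots by Lemma 9. Adding (6) and (7) shows that every load is within $30\eta+3$ of the same number, $uN+\bar e+\sum_\rho\mu_\rho$. So the loads differ by at most $61\eta$. Their average lies in $[L/3,L/2+30k]$, so all of them lie in $[L/4,L]$. This proves the Claim. ∎

**Running time.** The constructions in Section A.1 are greedy procedures. In Theorem 7 we may assume $k<n$, since otherwise the staircase has a single bundle. The sets of subset sums in Lemma 8 lie in $\{0,\dots,\nu^3\}$, so dynamic programming computes them with witnesses. Lemma 9 makes at most $n$ splits. In each, at most two values per group move, and the first tight constraint is found by sorting. The Steinitz order is found by linear programming, and the other steps are scans. So all the upper bounds are attained in polynomial time.

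### A.4 Lower Bounds

**Proof of Proposition 10.** Take a prime $n\ge\max\{3,1/\varepsilon\}$, unit weights and $m=n-1$. Then $\mathrm{OPT}=2$. If all nonempty resources have the same load, primality forces a single resource of load $n\ge1/\varepsilon$. Otherwise two nonempty resources have loads $v<v'$. Then $\varepsilon$-$Eq$ gives $v+1\le(1+\varepsilon)v$, so $v\ge1/\varepsilon$. ∎

**Proof of Theorem 11.** Let $x_j=(1-\frac1{4k})^j$ for $j=0,\dots,s$, where $x_s\le\frac1{4k}$. Create $ks+1$ players of each weight and apply the padding step, so that $\mathrm{OPT}\le2$.

Suppose an $\varepsilon$-$WOE$ assignment has makespan at most $k$. We show by induction that every resource holding weight $x_j$ has load below $(k+1)x_j$. This is clear for $j=0$, so assume it for some $j<s$.

Suppose two resources, of loads $v\ge v'$, both hold weight $x_j$ and the same other weight $x_i$. Compare a player of the lighter weight on the first resource with a player of the heavier weight on the second. This gives $v\le(1+\varepsilon)(v'-|x_i-x_j|)$, and so
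$$|x_i-x_j|\le\varepsilon v'<2k\varepsilon x_j\le x_j/(4k).$$
This is false for all $i\ne j$.

Hence at most $s$ resources hold $x_j$ together with another weight, and each of them holds at most $k$ players of weight $x_j$. So some resource holds only weight $x_j$, and its load is at most $kx_j$. Every player of weight $x_{j+1}$ then has cost at most
$$(1+\varepsilon)kx_j<(k+\tfrac12)x_j\le(k+1)x_{j+1}.$$

This completes the induction. For $j=s$ the bound is $(k+1)x_s\le\frac12$, which contradicts (1). ∎

**Proof of Theorem 12.** The largest weight is $B=8J^2$, and $\mathrm{OPT}\le2B$. We have $\varepsilon\le1/(64J^3)$. Suppose an $\varepsilon$-$WM$ assignment has makespan at most $kB=J^3$.

Each resource then holds at most $J^2$ players. Call a nonempty resource *clean* if it holds no marker. There are $s$ markers and more than $J^2s$ players of each regular weight. So every regular weight occurs on a clean resource.

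**Levels.** Only the first marker of each segment has a non-integer weight. These fractional parts sum to at most
$$\sum_\lambda\Big(1+\frac{16J}{\lambda^2}\Big)\frac{\lambda}{32J}<\frac{8J+2J}{32J}<\frac12.$$
So the integer part of a load is the sum of the integer parts of its weights. Since $\varepsilon J^3<\frac12$, we also have
$$w_i<w_j\ \Longrightarrow\ \lfloor c_i\rfloor\le\lfloor c_j\rfloor.\tag{8}$$

*Level* $V$ is the set of resources whose load has integer part $V$. By (8), a level that holds two weights holds all players whose weights lie strictly between them.

Put $x_{-1}=x_0$. We prove by induction on $j$ that
$$\text{every player of weight }x_j\text{ is on a level at most }kx_{j-1}.\tag{9}$$
For $j=0$ this is the makespan bound. Assume (9) for some $j<s$. Take a clean resource holding $x_j$, and let $V$ be its load.

**Level $V$ holds no marker.** Suppose otherwise. Its markers are consecutive, say $e_p,\dots,e_{q-1}$ with $p<q$. Its regular weights are among $x_p,\dots,x_q$, and it holds all players of weights $x_{p+1},\dots,x_{q-1}$. Let $\lambda=x_p-x_{p+1}$. Since $j\ge p$, (9) gives
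$$V\le2kx_p\le4kJ\lambda=J^2\lambda/2.\tag{10}$$

First, these markers all lie in one segment. If not, let $i$ be the least index with $p<i<q$ such that $e_i$ begins a segment. Its gap has length at least $\lambda/2$, so its fractional part is at least $\lambda/(64J)$. By (10) this exceeds $\varepsilon V$, so $e_i$ has cost above $(1+\varepsilon)V$. But some player of the larger weight $x_i$ is on a clean resource of this level and has cost exactly $V$. This violates $\varepsilon$-$WM$.

Second, $x_p$ and $x_q$ have the same colour in that segment. All regular weights on the level are multiples of $\lambda$, so the clean resource gives $\lambda\mid V$. Summing the integer parts of all loads on the level, we get
$$0\equiv\sum_{i=p}^{q-1}(\chi_{i+1}-\chi_i)=\chi_q-\chi_p\pmod\lambda.$$

So neither $x_p$ nor $x_q$ is a peak or the last weight of the segment, and their positions agree modulo $h$. In particular, the level holds no padding player. The peaks on the level form complete adjacent pairs, there is at least one such pair, and all their players are on the level.

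Let $y'>y$ be the lightest such pair. All other players on the level were created before those of weight $y'$, which were created before those of weight $y$.

If $N$ players were created before weight $y$, the resources holding them hold at most $J^2N$ players. So some resource on the level holds only weight $y$, and $y\mid V$. In the same way, some resource on the level holds $t\ge1$ players of weight $y'$ and otherwise only weight $y$. Hence $y\mid ty'$.

Now $y/\lambda$ and $y'/\lambda$ are consecutive integers, both at least $J$. Therefore $t\ge J$ and $V\ge ty'\ge J^2\lambda$. This contradicts (10), so level $V$ holds no marker.

**Completing the induction.** A marker lies between any two regular weights, so level $V$ holds only weight $x_j$. The integer $V/x_j$ is at most $k(1+1/J)<k+1$, which gives $V\le kx_j$. By (8), statement (9) holds for $j+1$.

Finally, (9) for $j=s$ shows that every lightest player has cost below
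$$kx_{s-1}+1=16k(J+1)+1\le32kJ=B/2.$$
This contradicts (1). So every $\varepsilon$-$WM$ assignment has makespan above $kB\ge\frac k2\,\mathrm{OPT}$. ∎
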